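# Agnostic Membership Query Learning with Nontrivial Savings: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karchmer (2023) gave an agnostic membership query learner for functions with cheap $k$-party number-on-forehead protocols. It works over any product of $k$ unknown distributions and runs in time roughly $2^{n-n/k}$. We give a short, self-contained proof of this theorem. The learner is a single loop, which multiplies labels of its current residual around a random cube and adds the product to its hypothesis. The analysis uses Cauchy–Schwarz and a telescoping sum. Calling the same loop as a subroutine makes the number of membership queries independent of the accuracy, as the original statement requires.

## 1 Introduction

An *agnostic* learner [Hau92, KSS94] receives data with arbitrary labels and must predict them almost as well as the best function in a *touchstone class*. On $\{0,1\}^n$, memorization does this in time about $2^n$. Following Servedio and Tan [ST17], a learner with running time $2^{n-s(n)}$ is said to have *savings* $s(n)$.

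Karchmer [Kar23] obtained savings close to $n/k$, using membership queries, for the class $\Pi[k,c]$ of functions with $k$-party number-on-forehead (NOF) protocols of small cost $c$. His learners for circuits with few threshold or $\mathsf{SYM}^+$ gates are derived from this result. The purpose of this paper is to simplify its proof.

### 1.1 Our Results

We prove the main theorem of [Kar23], which is Theorem 4.5 in the arXiv version. Definitions are in Section 2.

**Theorem 1.1.** *There is an agnostic membership query learner for $\Pi[k,c]$, over every $k$-product distribution with a given partition, that has*

- *query complexity at most $q=2^{n-s(n)}$, where $s(n)=n/k-\log k+4(\log\gamma-c2^k+k)$ and $\gamma=\mathrm{opt}$;*
- *time complexity $O(q)\cdot\mathrm{poly}(1/\varepsilon)$.*

*The polynomial has degree $O(4^k)$, and the learner does not need to know $\gamma$.*

**On the parameters.** The degree of the polynomial is not specified in [Kar23], but it depends on $k$ in that argument too. Lemma 4.3 there bounds the $k$-party norm below by $\gamma2^{-c2^k}$, whereas the correlation bound it invokes gives $(\gamma2^{-c})^{2^k}$. Also, boosting must call the weak learner repeatedly, with a threshold of order $\varepsilon$ in place of $\gamma$. After these corrections, the original argument gives
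$$2^{n-n/k}\,(2^c/\varepsilon)^{O(2^k)}$$
for both queries and time.

Section 4 alone proves this bound, and so replaces the entire original proof. It also proves Theorem 1.1 when $\varepsilon\ge16\cdot2^{-c/2}$. Section 5 is needed only to obtain the stated query bound for smaller $\varepsilon$. It shows that $2^{n-n/k}$ queries suffice for all $c$ and $\varepsilon$.

### 1.2 Some Applications of Our Results

**Circuits with few $\mathsf{SYM}^+$ gates.** Consider a circuit with $m\le n$ gates. Each gate is a function of an integer polynomial of degree at most $k-1$, with coefficients of magnitude at most $w$. Every monomial is visible to some party, so the parties can evaluate the gates in order by announcing partial sums [HG91, Nis93]. This costs $O(mk(\log w+k\log n))$ bits.

Take $m=n^{1-a}$ and $w=2^{n^b}$ for constants $0<b<a<1$, with $k-1\le\log^{0.99}n$ and $\varepsilon=2^{-n^{0.99}}$. Section 4 then gives savings $(1-o(1))n/k$, as in [Kar23].

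**Randomized protocols.** Suppose $g$ has a bounded-error public-coin protocol of cost $c$. Reduce its error to $\varepsilon/4$ and fix the best coins. The result is a deterministic protocol of cost $O(c\log(1/\varepsilon))$ whose correlation with the labels is at most $\varepsilon/2$ below that of $g$. So our learners also compete with such $g$, over every $k$-product distribution.

### 1.3 Our Approach

The proof in [Kar23] follows the natural proofs paradigm of [CIKK16]. It turns a cited correlation bound into a distinguisher, and turns the distinguisher into a predictor by a hybrid argument. It then amplifies the predictor to a weak learner, removes duplicate queries to accommodate random labels, and applies a cited boosting theorem.

We use the fact that the $k$-party norm *equals* the expected correlation of an explicit predictor. This identity holds for random labels and for every product distribution. It removes the distinguisher, the hybrid argument and the handling of duplicates.

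A guarantee in expectation is also enough for gradient descent. We therefore use every predictor we draw, without testing it, for a fixed number of rounds. We prove the correlation bound and the descent bound in full.

### 1.4 Related Results and Discussion

We know of no proof of Theorem 1.1 other than that of [Kar23]. The idea of querying the slices through a random point, guided by the $k$-party norm, comes from that paper. Our other ingredients also have precedents.

- Lemma 4.1 is the standard argument of [BNS92, CT93, Raz00, VW08].
- Our predictor is a random sample of the *dual function* of the box norm. Such functions are standard in additive combinatorics and hypergraph regularity [Gow07, GT08].
- The loop adapts Feldman's booster [Fel10, Theorem 3.1]. Relabelling by the residual, clipping, the squared-error potential and the correction by $-\operatorname{sign}h$ all appear there. See also [KK09, TTV09], and [CGKR25] for the connection with calibration. Boosting from a guarantee in expectation appears in [BCHM20], and returning a random iterate is standard in stochastic optimization.

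Our contributions are the direct combination of these ideas, which merges Feldman's two tested updates into one untested update, and the query reduction in Section 5.

**Can the dependence on $k$ be improved?** We do not know whether the degree in Theorem 1.1 can be made independent of $k$, and we make no such claim. For the values of $k$ and $\varepsilon$ in Section 1.2, the polynomial is $2^{n^{0.99+o(1)}}$, which leaves the leading term of the savings unchanged.

## 2 Extended Technical Overview

**$k$-party NOF communication.** Fix a partition of the $n$ variables into $k$ equal blocks, known to the learner. Write $\{0,1\}^n=X=X_1\times\dots\times X_k$. Party $i$ sees $x_{-i}$, which consists of all blocks except $x_i$. The parties broadcast at most $c$ bits in total. The transcript determines who speaks next and, at the end, an output in $\{-1,1\}$.

Let $\Pi[k,c]$ be the class of functions computed in this way. In [Kar23] a protocol is required for every balanced partition, so our class contains the one considered there.

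**Agnostic learning with membership queries.** A *$k$-product distribution* is $\rho=\mu_1\times\dots\times\mu_k$, where each $\mu_i$ is an arbitrary, unknown distribution on $X_i$. Write $\langle f,g\rangle=\mathbb E_{x\sim\rho}f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$.

A *concept* is a function $f:X\to[-1,1]$. A *label for $f$ at $x$* is a fresh random sign with mean $f(x)$. Every distribution on labelled examples is described by its marginal $\rho$ and a concept $f$. The learner may draw labelled examples with $x\sim\rho$. It may also request a label at a point of its choice, and its *query complexity* is the number of these requests.

With probability at least $2/3$, the learner must output $s:X\to\{-1,1\}$ such that
$$\langle f,s\rangle\ge\mathrm{opt}-\varepsilon,\qquad\text{where }\ \mathrm{opt}=\max_{\pi\in\Pi[k,c]}\langle f,\pi\rangle .$$

**Towards the learner.** For $x,z\in X$ and $S\subseteq[k]$, let $x^S=(z_S,x_{\bar S})$ be the point that takes the blocks in $S$ from $z$ and the other blocks from $x$. These points are the corners of a cube. The *$k$-party norm* of $r:X\to\mathbb R$ is
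$$R(r)=\mathop{\mathbb E}_{x,z\sim\rho}\ \prod_{S\subseteq[k]}r(x^S),$$
where $x$ and $z$ are independent.

Every corner other than $x$ shares a block with $z$. After drawing $z$, we can therefore tabulate labels at these corners, for all $x$ at once, with at most $2^k2^{n-n/k}$ queries. The product of these labels has expected correlation $R(r)$ with $r$.

We apply this to the residual $r=(f-h)/2$ of a hypothesis $h$. While some protocol correlates with $r$, the norm $R(r)$ is large. Adding a small multiple of the product then moves $h$ closer to $f$ in expectation.

## 3 Preliminaries

Throughout, $k\ge2$ and $c\ge1$ are integers, $0<\varepsilon\le1/2$, and
$$K=2^k,\qquad B=2^{n-n/k}.$$
If $k\nmid n$, the same proofs work with nearly equal blocks and $B=2^{n-\lfloor n/k\rfloor}$, which costs a factor of at most 2. We set $\operatorname{sign}0=1$, and $\operatorname{clip}(a)$ is the point of $[-1,1]$ nearest to $a$.

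**Cost model.** Oracle calls take unit time, as in [Kar23]. So do table lookups and arithmetic on words of $O(n+\log t)$ bits, where $t$ is the time bound. Our hypotheses make one lookup in each stored table and combine the results arithmetically. They can be evaluated within the learner's time bound, and they have Boolean circuits of size $t\cdot\mathrm{poly}(n,\log t)$.

**Residual labels.** Given $h:X\to[-1,1]$, a label for $f$ at $x$ yields a label for $(f-h)/2$ at $x$. With probability $1/2$, keep it. Otherwise, replace it by a random sign with mean $-h(x)$. This applies to both queries and random examples.

We use Hoeffding's inequality: the average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$.

**Lemma 3.1 (Selection).** *Suppose a procedure outputs $s:X\to\{-1,1\}$ with $\mathbb E\langle f,s\rangle\ge v$, and let $0<\theta\le1$. Run it $J=\lceil9/\theta\rceil$ times, and keep the output that does best on $O(\theta^{-2}\log J)$ fresh examples. With probability at least $0.9$, this output has correlation at least $v-2\theta$ with $f$.*

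*Proof.* Let $Z=\langle f,s\rangle\in[-1,1]$ and $p=\Pr[Z\ge\mathbb EZ-\theta]$. Then $0=\mathbb E[Z-\mathbb EZ]\le2p-\theta(1-p)$, so $p\ge\theta/3$. Hence some run has $Z\ge v-\theta$, except with probability $e^{-3}<0.05$. By Hoeffding's inequality, all $J$ correlations are estimated to within $\theta/2$, except with probability $0.05$. ∎

## 4 Learning $k$-Party NOF Communication Protocols

The goal of this section is the following theorem.

**Theorem 4.1.** *The class $\Pi[k,c]$ is agnostically learnable over $k$-product distributions with at most $B\,2^{2cK}(16/\varepsilon)^{3K}$ queries, in time $O\big(B\,2^{4cK}(16/\varepsilon)^{5K}\big)$.*

The lemmas below hold on any product of $k$ finite probability spaces.

### 4.1 Weak Learning

A *cylinder product* is a function $g=g_1\cdots g_k$, where each $g_i:X\to[-1,1]$ does not depend on block $i$.

**Lemma 4.1 (Correlation bound).** *Let $r:X\to\mathbb R$. Then $R(r)\ge0$, and $|\langle r,g\rangle|\le R(r)^{1/K}$ for every cylinder product $g$. Consequently, $|\langle r,\pi\rangle|\le2^cR(r)^{1/K}$ for every $\pi\in\Pi[k,c]$.*

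*Proof.* Put $F_j=r\,g_{j+1}\cdots g_k$ and $a_j=\mathbb E_{x,z}\prod_{S\subseteq[j]}F_j(x^S)$. Thus $a_0=\langle r,g\rangle$ and $a_k=R(r)$. In $a_{j-1}$, the factors $g_j(x^S)$ are bounded by 1 and do not involve $x_j$. By Cauchy–Schwarz,
$$a_{j-1}^2\le\mathbb E\Big[\Big(\mathbb E_{x_j}\prod_{S\subseteq[j-1]}F_j(x^S)\Big)^2\Big]=a_j,$$
where we expand the square using $z_j$ as the second copy of $x_j$. Hence $a_0^K\le a_k$.

An input produces a given transcript exactly when each party's messages in it agree with that party's view. The indicator of this event is a cylinder product. So $\pi$ is a signed sum of at most $2^c$ cylinder products. ∎

> **Algorithm 1: $\mathsf{Slice}(r)$**
>
> 1. Draw $z\sim\rho$.
> 2. For each nonempty $S\subseteq[k]$ and each $x_{\bar S}$, query a fresh label $Y_S(x_{\bar S})$ for $r$ at $(z_S,x_{\bar S})$.
> 3. Return $u(x)=\prod_{S\neq\emptyset}Y_S(x_{\bar S})$, represented by the tables $Y_S$.

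**Lemma 4.2 (Prediction).** *For every concept $r$, the output of $\mathsf{Slice}(r)$ satisfies $\mathbb E\langle r,u\rangle=R(r)$.*

*Proof.* Fix $x$ and $z$. The factors of $u(x)$ come from separate queries, even if some corners coincide, so $\mathbb E\,u(x)=\prod_{S\ne\emptyset}r(x^S)$. Multiply by $r(x)$ and average over $x$ and $z$. ∎

### 4.2 Strong Learning

Let $\alpha\le1$ be a power of two, let $\beta\in[0,1]$, and put $T=\alpha^{-2}$.

> **Algorithm 2: $\mathsf{Descend}(f,\alpha,\beta)$**
>
> 1. Set $h_0=0$.
> 2. For $t=0,\dots,T-1$, let $r_t=(f-h_t)/2$ and $u_t=\mathsf{Slice}(r_t)$, and set
> $$h_{t+1}=\operatorname{clip}\Big(h_t+\frac\alpha2\,(u_t-\beta\operatorname{sign}h_t)\Big).$$
> 3. Return $h_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

Only the tables of the $u_t$ are stored. To evaluate $h_t$ at a point, we run the recurrence at that point.

The analysis uses only the following weakening of Lemma 4.2:
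$$|u_t|\le1\qquad\text{and}\qquad\mathbb E\big[\langle r_t,u_t\rangle\mid h_t\big]\ge R(r_t)-\alpha.\tag{1}$$

**Lemma 4.3 (Descent).** *Assume (1). The output $h$ and its residual $r=(f-h)/2$ satisfy*
$$\mathbb E\big[R(r)-\beta\langle r,\operatorname{sign}h\rangle\big]\le2\alpha .$$

*Proof.* Let $v_t=u_t-\beta\operatorname{sign}h_t$, so that $|v_t|\le2$. Clipping cannot increase the distance to $f(x)\in[-1,1]$. Therefore
$$\|f-h_{t+1}\|^2\le\Big\|f-h_t-\frac\alpha2v_t\Big\|^2\le\|f-h_t\|^2-2\alpha\langle r_t,v_t\rangle+\alpha^2 .$$
Summing over $t$ gives $2\alpha\sum_t\langle r_t,v_t\rangle\le1+T\alpha^2=2$. So the average of $\langle r_t,v_t\rangle$ over $t$ is at most $\alpha$. Take expectations and apply (1). ∎

Now let $\theta$ be the power of two in $(\varepsilon/16,\varepsilon/8]$, and set
$$\alpha=(\theta2^{-c})^K,\qquad\beta=\alpha/\theta,\qquad J=9/\theta.\tag{2}$$

**Lemma 4.4 (Advantage).** *Assume (1) and (2). Then $s=\operatorname{sign}h$ satisfies $\mathbb E\langle f,s\rangle\ge\mathrm{opt}-6\theta$.*

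*Proof.* Let $\pi$ attain $\mathrm{opt}$. If $\langle r,\pi\rangle>\theta$, then Lemma 4.1 gives $R(r)\ge(2^{-c}\langle r,\pi\rangle)^K\ge\beta\langle r,\pi\rangle$. So in all cases $\langle r,\pi\rangle\le\theta+R(r)/\beta$.

We have $f=2r+h$, and $h\pi\le|h|=hs$ pointwise. Hence
$$\langle f,\pi-s\rangle\le2\langle r,\pi-s\rangle\le2\theta+\frac2\beta\big(R(r)-\beta\langle r,s\rangle\big).$$
By Lemma 4.3, the right side has expectation at most $2\theta+4\alpha/\beta=6\theta$. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.1 to the sign of the output of $\mathsf{Descend}(f,\alpha,\beta)$. With probability at least $0.9$, the result has correlation at least $\mathrm{opt}-8\theta\ge\mathrm{opt}-\varepsilon$.

Each of the $JT$ calls to $\mathsf{Slice}$ fills fewer than $K$ tables of size at most $B$. So there are at most $JTKB$ queries. Each query needs one value of $h_t$, which takes $O(TK)$ time. These values are multiples of $\alpha\beta/2$, so the arithmetic is exact. The total time, including selection, is $O(JT^2K^2B)$.

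The stated bounds follow from $T=2^{2cK}\theta^{-2K}$ and $JK^2\le\theta^{-K}$. The last inequality holds because $K\ge4$ and $\theta\le1/8$. ∎

## 5 Learning with Fewer Membership Queries

**Theorem 5.1.** *The class $\Pi[k,c]$ is agnostically learnable over $k$-product distributions with at most $B$ queries, in time $B\,(2^c/\varepsilon)^{O(K^2)}$.*

We keep the learner of Section 4 and replace $\mathsf{Slice}$ by a step that satisfies (1) with fewer queries. The point $z$ now varies with $x$ inside a small random box. This freedom lets random examples supply the $k$ corners adjacent to $x$. Each corner farther from $x$ has at least two blocks in the box, which makes it cheap to approximate by $\mathsf{Descend}$.

Keep the parameters (2), and put
$$\xi=\frac{\alpha}{2K},\qquad\alpha'=\frac{\xi^K}2,\qquad T'=(\alpha')^{-2}.$$
Let $P=2^\ell$ be the least power of two with $P\ge JTT'K^2$. Then $P=(2^c/\varepsilon)^{O(K^2)}$. Assume for now that $\ell\le n/k$.

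> **Algorithm 3: $\mathsf{CheapSlice}(r)$**
>
> 1. Draw $w\sim\rho$. Let $A_i\subseteq X_i$ consist of the strings with the same first $\ell$ bits as $w_i$. Let $\rho_S$ be the product distribution obtained from $\rho$ by conditioning block $i$ to lie in $A_i$ for every $i\in S$.
> 2. For each $S$ with $|S|\ge2$, compute $\tilde r_S=\mathsf{Descend}(r,\alpha',0)$, using the ordinary $\mathsf{Slice}$, on the space $\prod_{i\in S}A_i\times\prod_{i\notin S}X_i$ with distribution $\rho_S$.
> 3. For each $i$, draw a fresh list of $L=BP/\xi$ random examples labelled for $r$. For each $x_{-i}$, store the $i$th block $z_i(x_{-i})$ and the label $Y_i(x_{-i})$ of the first example in the cell $A_i\times\{x_{-i}\}$. If there is none, store $w_i$ and $0$.
> 4. Return $u(x)=\prod_iY_i(x_{-i})\prod_{|S|\ge2}\tilde r_S(x^S)$, where the corners are formed with $z=(z_1(x_{-1}),\dots,z_k(x_{-k}))$.

**Lemma 5.1 (Prediction).** *The output of $\mathsf{CheapSlice}(r)$ satisfies $|u|\le1$ and $\mathbb E\langle r,u\rangle\ge R(r)-\alpha$.*

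*Proof.* All factors of $u$ lie in $[-1,1]$. Let $x\sim\rho$ be a test point, and first suppose that the lists in step 3 are infinite.

Condition on $w$, $x$ and the functions $\tilde r_S$. The $k$ pairs $(z_i,Y_i)$ are then independent. The point $z$ has law $\rho_{[k]}$, and $Y_i$ is a label for $r$ at $x^{\{i\}}$. Thus
$$\mathbb E\langle r,u\rangle=\mathbb E\prod_{|S|\le1}r(x^S)\prod_{|S|\ge2}\tilde r_S(x^S).\tag{3}$$
Averaged over $w$, the point $z$ has law $\rho$ and is independent of $x$. So replacing every $\tilde r_S$ by $r$ turns (3) into $R(r)$.

Make these replacements one at a time. For the replacement at $S$, condition on $w$, on all the functions from step 2, and on the opposite corner $x^{\bar S}$. Then $x^S$ has law $\rho_S$. Every other corner shares a block with $x^{\bar S}$, so its factor does not depend on that block of $x^S$. The other factors therefore form a cylinder product in $x^S$. By Lemma 4.1, Jensen's inequality and Lemma 4.3 with $\beta=0$, the replacement changes the expectation by at most
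$$2\,\mathbb E\Big[R_{\rho_S}\Big(\frac{r-\tilde r_S}2\Big)^{1/K}\Big]\le2(2\alpha')^{1/K}=2\xi,$$
where $R_{\rho_S}$ is the $k$-party norm under $\rho_S$.

Now cut the lists off at length $L$. Partition $X$ into $BP$ cells according to $x_{-i}$ and the first $\ell$ bits of $x_i$, and let $p_j$ be their masses. The cell needed from list $i$ is the one containing $(w_i,x_{-i})$, a point with law $\rho$. The list misses it with probability
$$\sum_jp_j(1-p_j)^L\le BP/L=\xi,$$
since $p(1-p)^L\le1/L$. A miss changes $u(x)$ to $0$, so the cutoffs cost at most $k\xi$.

The total loss is at most $2\xi(K-k-1)+k\xi\le2K\xi=\alpha$. ∎

*Proof of Theorem 5.1.* If $\ell>n/k$, then $2^n<BP$. In this case, draw $O(2^n/\varepsilon^2)$ random examples and output the majority label at each point. This maximizes the empirical correlation over all $2^{2^n}$ Boolean functions, so it succeeds by Hoeffding's inequality and a union bound. It makes no queries and meets the time bound.

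Otherwise, run the learner of Theorem 4.1 with $\mathsf{CheapSlice}$ in its outer loop. Lemma 5.1 gives (1), so the learner succeeds with probability at least $0.9$.

*Queries.* Only step 2 makes queries. Its spaces have at least two blocks shrunk by a factor of $P$, and at least one of these remains after any one block is fixed. So each of its tables has at most $B/P$ entries. There are at most $JT\cdot K\cdot T'K\le P$ such tables in all, and hence at most $B$ queries.

*Time.* To sample $\rho_S$, sample the blocks separately, rejecting until block $i$ lies in $A_i$ when $i\in S$. Each possible $A_i$ is chosen with probability $\mu_i(A_i)$, so the expected number of draws per block is at most $\mathbb E[1/\mu_i(A_i)]\le P$. Step 3 uses $kBP/\xi$ examples per call. Evaluating any hypothesis takes $O(TT'K^2)$ operations on dyadic numbers of $O(K\log P)$ bits.

Since $J,T,T',K,1/\xi\le P$, the expected running time is at most $B\cdot P^{O(1)}$. Stop after ten times this bound. By Markov's inequality, the success probability is still at least $0.8$. ∎

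*Proof of Theorem 1.1.* Since $\gamma\le1$,
$$q=k\gamma^{-4}\,2^{4cK-4k}B\ \ge\ 2^{4cK-4k}B\ \ge\ B .$$
If $16/\varepsilon\le2^{c/2}$, use Theorem 4.1. Here $c\ge8$, so the number of queries is at most $2^{3.5cK}B\le2^{4cK-4k}B\le q$. The time is $O(q)\cdot\varepsilon^{-O(K)}$.

Otherwise $2^c<256/\varepsilon^2$. Then Theorem 5.1 uses at most $B\le q$ queries and time $q\cdot\varepsilon^{-O(K^2)}$. ∎

**Remark.** The proof did not need the intermediate weak learner of [Kar23] (Theorems 2.1 and 4.1 there), but it yields two versions of it. Suppose $\mathrm{opt}\ge\gamma$ for a given $\gamma>0$, and let $a=(\gamma2^{-c})^K$.

- By Lemmas 4.1 and 4.2, applying Lemma 3.1 to $\mathsf{Slice}(f)$ with $\theta=a/4$ gives correlation at least $a/2$. This takes $O(KB/a)$ queries and time $O(KB/a+Ka^{-3}\log(1/a))$. These bounds imply the ones in [Kar23] once $\gamma$ is corrected to $\gamma^K$, as discussed in Section 1.1.
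- Theorem 1.1 with $\varepsilon=\gamma/2$ gives correlation at least $\gamma/2$. This meets the uncorrected advantage and query bounds, but its time bound exceeds the uncorrected one by a factor of $(2/\gamma)^{O(4^k)}$.
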